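# Confidence Intervals for the Distribution of Episodically Consumed Foods that Remain Valid when the Measurement Model Fails

Claude

*Autonomous unpublished manuscript*

**Abstract:** The distribution $F_T$ of the usual intake of an episodically consumed food is normally estimated from a few 24-hour recalls through a measurement error model, and nothing is guaranteed if that model is wrong. We ask whether the recalls themselves can provide the guarantee. Using four recalls per individual, we construct a confidence interval for $F_T(t)$ with finite sample coverage in every population where each individual's recalls are independent and identically distributed and a given moment bound holds. If the population follows the model of Camirand Lemyre, Carroll and Delaigle (2022) on the log scale, with an unknown ordinary smooth error density of known order $\alpha>1$, then under regularity conditions the length is of order $n^{-1/(4\alpha+4)}$. This improves to $n^{-(m+1)/(2m+4\alpha+4)}$ if coverage is required only when the density of usual intake has $m$ derivatives near $t$, with a given bound. For a class of errors that includes the Laplace distribution and its convolution powers, and where that density is positive, no valid interval has a better rate with any fixed number of recalls. For the same errors, no valid interval based on three recalls shrinks to a point.

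**Some Key Words:** Deconvolution; Excess zeros; Exchangeability; Honest confidence interval; Measurement error; Model misspecification.

**Short title:** Usual Intake when the Measurement Model May Fail

## 1 Introduction

Dietary surveys are used to find the proportion $F_T(t)$ of a population whose usual intake $T$ of a food is at most $t$. Usual intake is an average over a long period, whereas a survey records each participant on only a few days. For foods such as fish or alcohol, many of these records are zero. The gap between the data and the target is filled by a model for how often, and how much, an individual eats; see Tooze et al. (2006) and Kipnis et al. (2009).

Camirand Lemyre et al. (2022), henceforth CCD, removed the normality assumptions from this approach. In their model a single latent variable determines both the probability of consumption, through a known link, and the amount consumed, up to an additive error on a transformed scale. For known ordinary smooth errors of order $\alpha$, and under a smoothness condition of order $m$, they estimate $F_T(t)$ at the rate $n^{-(m+1)/(2m+2\alpha+1)}$. The remaining assumptions are still strong. They exclude, for example, a population containing both people who drink a little every day and people who drink a lot once a week.

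Usual intake can be defined without any of these assumptions. It is therefore natural to ask for a confidence interval that is valid whether or not the model holds, and is short when it does. This criterion is in the spirit of Cai and Low (2004). Confidence procedures for latent distributions, such as those of Adusumilli et al. (2020) and Ignatiadis and Wager (2022), need their measurement model for coverage. Without such a model, worst case consistency requires the number of replicates to diverge. For that regime see Vinayak et al. (2019), Jochmans and Weidner (2024) and the preprint *Replication counts for estimating a distribution of means* (2027).

The closest earlier results concern identification. Vandermeulen and Scott (2019) proved that the joint distribution of four replicates distinguishes a finite mixture with linearly independent components from all other finite mixtures. Newman (2026) treated general mixing distributions, showing that four replicates suffice under a completeness hypothesis, and three under a stronger localization hypothesis. For Gaussian exchangeable sequences two suffice (Zheng and Zhou, 2026). Thus the special role of the number four is known. These results start from an exactly known joint distribution, however. A confidence interval must also allow for all the populations that a finite sample cannot distinguish from the model.

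We solve this statistical problem. Three recalls give a bias-corrected estimator, and a fourth lets us estimate a bound on its remaining bias that holds in every population. Under the CCD model and Assumption A below, the resulting interval has length of order
$$n^{-(m+1)/(2m+4\alpha+4)},$$
where $m=0$ means that coverage requires no smoothness at all. Under the further Assumption B, which covers Laplace errors, this rate is optimal for every fixed number of recalls $J\geqslant4$. In these cases, giving up reliance on the model has the effect of replacing $\alpha$ by $2\alpha+3/2$ in the rate of CCD. To our knowledge neither the upper nor the lower bound was known.

Section 2 describes the populations over which coverage is required. Section 3 constructs the interval, and Section 4 states its properties and the lower bound. All proofs are in the Supplementary Material that follows Section 4.

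## 2 Model and data

Individual $i$ has a personal distribution $P_i$ on $[0,\infty)$ of daily reported intakes. The $P_i$'s are drawn independently from a distribution $Q$, which we call the population. Given $P_i$, the recalls $W_{i1},\ldots,W_{iJ}$ are independent with distribution $P_i$. By de Finetti's theorem, this says only that the recalls are part of an infinite exchangeable sequence of days. The usual intake is
$$T_i=\int w\,P_i(\mathrm dw),$$
and $F_T$ is its distribution function. As in CCD, $T_i$ is the long-term mean of reported intake, so systematic misreporting is not addressed. We drop the index $i$ for a generic individual.

Fix $t>0$ and $M<\infty$. Let $\mathcal Q_0$ be the class of all populations for which
$$\mathrm E\{(1+W_1)^3(1+W_2)^3\}\leqslant M. \tag{2.1}$$
Some such bound is needed, since a tiny mass at a huge value changes $T$ without visibly changing the data (Bahadur and Savage, 1956). For an integer $m\geqslant1$ and $L<\infty$, let $\mathcal Q_m$ consist of the members of $\mathcal Q_0$ for which $v\mapsto F_T(te^v)$ has $m+1$ continuous derivatives on $[-1,1]$, all bounded by $L$.

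Fix $\delta\in(0,1/2)$. An interval is *valid over* $\mathcal Q_m$ if it contains $F_T(t)$ with probability at least $1-\delta$ for every $Q\in\mathcal Q_m$.

We evaluate length under the CCD model with the log transformation. There, an individual with latent variable $X=x$ reports a positive intake with probability $H_{\boldsymbol\beta}(x)=H(\beta_0+\beta_1x)$, where $H$ is a known distribution function. A positive intake equals $e^{x+U}$, where the errors $U$ have density $f_U$ and are independent across days and of $X$. Hence
$$T=\tau(X),\qquad \tau(x)=c\,e^xH_{\boldsymbol\beta}(x),\qquad c=\mathrm E(e^U). \tag{2.2}$$
The parameter $\boldsymbol\beta=(\beta_0,\beta_1)^T$ and the densities $f_X$ and $f_U$ are unknown.

Outside the statements of the theorems, we measure intake in units of $t$, so that $t=1$. In (2.2) this merely shifts $X$ and $\beta_0$. We write $\phi_f(\xi)=\int e^{i\xi x}f(x)\,\mathrm dx$ and $\phi_U=\phi_{f_U}$.

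## 3 Methodology

### 3.1 Basic calculations

For $0<\theta\leqslant\pi$ and $u\geqslant0$, put
$$z=e^{i\theta},\qquad k_\theta(u)=\frac1{1-zu},\qquad \mu(\theta)=\mathrm E\{k_\theta(T)\}.$$
Since $|1-zu|$ is the distance from $u$ to $\bar z$,
$$|1-zu|\geqslant\max(|u-1|,\ \theta/\pi). \tag{3.1}$$
We first bound $F_T(1)$ in terms of $\mu$, and then bound $\mu$ in terms of observable quantities. The first step is a smoothing inequality of the kind used for Stieltjes transforms by Bai (1993).

Let $0<h\leqslant1/(m+2)$ be a bandwidth. We define complex measures $\omega^\pm$ on $[h,\pi]$ and a number $b_h$. For $m=0$, take
$$\omega^\pm(\mathrm d\theta)=\pi^{-1}\mathrm d\theta+\{h/\pi\mp i\tan(h/2)\}\,\delta_h(\mathrm d\theta),\qquad b_h=0,$$
where $\delta_h$ is the unit mass at $h$. For $m\geqslant1$, take
$$\omega^\pm(\mathrm d\theta)=\frac1\pi\sum_{j=1}^{m+2}(-1)^{j+1}\binom{m+2}{j}\mathbb I(\theta\geqslant jh)\,\mathrm d\theta,\qquad b_h=C_m(1+L)h^{m+1},$$
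where $C_m$ depends only on $m$ and is the constant in (A.1) below.

**Lemma 3.1.** *For every $Q\in\mathcal Q_m$,*
$$\Re\int\mu\,\mathrm d\omega^--b_h\leqslant F_T(1)\leqslant\Re\int\mu\,\mathrm d\omega^++b_h.$$

For the second step, let $g_\theta$ be any bounded complex function on $[0,\infty)$, which we call a test function. For an individual with distribution $P$, put
$$G=\int g_\theta\,\mathrm dP,\qquad r=(1-zT)G-1.$$
We think of $G$ as a guess at $k_\theta(T)$, and of $r$ as its residual. Expanding $r^2$ gives
$$k_\theta(T)-\{2G-(1-zT)G^2\}=r^2k_\theta(T). \tag{3.2}$$
This is the classical second order correction of an approximate inverse; see Golub and Meurant (2010) for related error bounds in matrix computation.

Its value here is that $T$ and $G$ are both linear in $P$, so that their products can be estimated from distinct days. Define
$$\Gamma_\theta=2g_\theta(W_1)-(1-zW_3)g_\theta(W_1)g_\theta(W_2),$$
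$$R_\theta=\Re\Big[\{(1-zW_3)g_\theta(W_1)-1\}\,\overline{\{(1-zW_4)g_\theta(W_2)-1\}}\Big].$$
Then $\mathrm E(\Gamma_\theta\mid P)=2G-(1-zT)G^2$ and $\mathrm E(R_\theta\mid P)=|r|^2$. By (3.1) and (3.2),
$$|\mu(\theta)-\mathrm E(\Gamma_\theta)|\leqslant\frac\pi\theta\,\mathrm E(R_\theta)\qquad\text{for every }Q\in\mathcal Q_0. \tag{3.3}$$
Thus $\Gamma_\theta$ estimates $\mu(\theta)$, and $\pi R_\theta/\theta$ estimates a bound on its bias.

### 3.2 The confidence interval

Suppose that $g_\theta(w)$ is measurable and bounded on $[h,\pi]\times[0,\infty)$, and let
$$\Psi^\pm=\Re\int\Gamma_\theta\,\omega^\pm(\mathrm d\theta)\pm\int\frac\pi\theta R_\theta\,|\omega^\pm|(\mathrm d\theta)\pm b_h.$$
Lemma 3.1 and (3.3) imply that
$$\mathrm E(\Psi^-)\leqslant F_T(1)\leqslant\mathrm E(\Psi^+)\qquad\text{for every }Q\in\mathcal Q_m. \tag{3.4}$$

Let $K$ be the smallest constant such that $|\Psi^\pm|\leqslant K(1+W_3)(1+W_4)$ for all possible values of the recalls. It is finite because the test functions are bounded. Let $\Psi_i^\pm$ be the value of $\Psi^\pm$ for individual $i$, and let $\bar\Psi^\pm$ be the average over $i=1,\ldots,n$. Our interval is
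$$\mathcal C_n=[\bar\Psi^--\Delta^-,\ \bar\Psi^++\Delta^+], \tag{3.5}$$
where
$$\Delta^\pm=\frac{2}{(n\delta)^{1/2}}\Big\{\frac1n\sum_{i=1}^n(\Psi_i^\pm)^2+K^2(16M/\delta)^{2/3}n^{-1/3}\Big\}^{1/2}.$$

### 3.3 Test functions when $\boldsymbol\beta$ and $f_U$ are unknown

The model is used only to choose test functions with small residuals. Under (2.2),
$$k_\theta\{\tau(x)\}=1+H_{\boldsymbol\beta}(x)a_\theta(x),\qquad a_\theta(x)=\frac{zce^x}{1-z\tau(x)}. \tag{3.6}$$
The zeros in the data supply the factor $H_{\boldsymbol\beta}(x)$, so only $a_\theta$ has to be deconvolved. We estimate the unknown quantities from an independent pilot sample of size $n$, obtained for example by halving the survey. Let $\Omega=h^{-1-1/(4\alpha)}$, with $\alpha$ as in (A2) below.

Let $\mathrm{av}_+$ denote the average over pilot individuals with $W_1>0$ and $W_2>0$. We estimate $\phi_U$ from differences of replicates, as do Delaigle et al. (2008) and CCD, and treat $c$ similarly:
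$$\widehat\phi_U(\xi)=\max\big[\mathrm{av}_+\cos\{\xi\log(W_1/W_2)\},\ 1/n\big]^{1/2},\qquad \widehat c=\{\mathrm{av}_+(W_1/W_2)\}^{1/2}.$$
If there are no such individuals, both are set to 1.

For $\boldsymbol\beta$ we use a weighted version of the estimating equations of CCD. Let $\ell(x)=e^{-x^2}(1,x)^T$. Let $\widehat\psi_1(\xi)$ and $\widehat\psi_2(\xi)$ be the averages, over the whole pilot sample, of $e^{i\xi\log W_1}\mathbb I(W_1>0)$ and $e^{i\xi\log W_1}\mathbb I(W_1>0,W_2>0)$. Put
$$\widehat\Lambda(\mathbf b)=\frac1{2\pi}\int_{-\Omega}^{\Omega}\frac{\phi_{\ell H_{\mathbf b}}(-\xi)\widehat\psi_1(\xi)-\phi_\ell(-\xi)\widehat\psi_2(\xi)}{\widehat\phi_U(\xi)}\,\mathrm d\xi,$$
and let $\widehat{\boldsymbol\beta}$ minimise $\|\widehat\Lambda\|$ over a given compact set $\mathcal B\subset\mathbb R\times(0,\infty)$.

Define $\widehat\tau$ and $\widehat a_\theta$ by substituting $(\widehat c,\widehat{\boldsymbol\beta})$ in (2.2) and (3.6). With $A_\theta(\xi)=i\xi^{-1}\phi_{\widehat a_\theta'}(\xi)$, let
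$$d_\theta(y)=\widehat a_\theta(y)+\frac1{2\pi}\int_{-\Omega}^{\Omega}e^{-i\xi y}A_\theta(\xi)\Big\{\frac1{\widehat\phi_U(\xi)}-1\Big\}\mathrm d\xi.$$
Our test functions are
$$g_\theta(0)=1,\qquad g_\theta(w)=1+d_\theta(\log w)\quad\text{for }w>0. \tag{3.7}$$
For a link as in (A1) below they are bounded, whatever the pilot data. Indeed, $\widehat a_\theta$ and $\int|\widehat a_\theta'|$ are bounded for $\theta\geqslant h$, and $\widehat\phi_U$ is positive, smooth near zero and equal to 1 at zero.

## 4 Theory

### 4.1 Cases considered in the theory

Coverage requires no assumption on the form of the errors. For length we consider the log transformation, $\beta_1>0$ and ordinary smooth errors; we give no rate for supersmooth errors. All results concern a fixed $t$. The margins $\Delta^\pm$ are conservative and are designed to attain the correct rate. We do not study their numerical performance.

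### 4.2 Theory for the proposed interval

**Theorem 4.1.** *Let $J\geqslant4$, $n\geqslant1$ and $0<h\leqslant1/(m+2)$. For any bounded measurable test functions chosen independently of the $n$ individuals used in (3.5), the interval $\mathcal C_n$ is valid over $\mathcal Q_m$.*

To bound its length, we assume that the population follows the model of Section 2 and satisfies the following conditions.

**Assumption A**

(A1) $H$ is infinitely differentiable, $H'>0$, and $H'$ and all its derivatives decay faster than any power. Also, $\boldsymbol\beta\in\mathcal B$.

(A2) $f_U$ is symmetric and bounded, and $\phi_U(\xi)\geqslant c_U(1+|\xi|)^{-\alpha}$ for some $c_U>0$ and a known $\alpha>1$.

(A3) $(1+e^{2x})f_X(x)$ is bounded.

(A4) The population belongs to $\mathcal Q_m$.

The logistic and probit links satisfy (A1). Condition (A2) is a one-sided form of the usual ordinary smoothness assumption. Condition (A3) holds, for example, when $X$ is normal. The expectation in (2.1) is finite exactly when $\mathrm E(e^{3U})$ and $\mathrm E(e^{6X})$ are finite.

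**Theorem 4.2.** *Let $J\geqslant4$ and $h=n^{-1/(2m+4\alpha+4)}$, and use the test functions (3.7). Under Conditions (A1) to (A4), the length of $\mathcal C_n$ satisfies*
$$|\mathcal C_n|=O_{\mathbb P}\big\{n^{-(m+1)/(2m+4\alpha+4)}\big\}.$$

The exponent comes from $R_\theta$, which contains a product of two deconvolutions. The bias bound is estimated with error of order $n^{-1/2}h^{-2\alpha-1}$, and this is balanced against the smoothing error $h^{m+1}$. Estimation of $\boldsymbol\beta$ and $f_U$ does not affect the rate, and $f_X$ need not be smoother than $f_U$.

### 4.3 Theory for arbitrary intervals

Our interval ignores all recalls after the fourth, and one might expect to do better by using them. We show that the rate cannot be improved under the following conditions.

**Assumption B**

(B1) $\log f_U$ is Lipschitz continuous on $\mathbb R$.

(B2) $f_X$ is bounded away from zero near $\tau^{-1}(t)$. If $m\geqslant1$, the derivatives in the definition of $\mathcal Q_m$ are bounded by a constant smaller than $L$.

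(B3) Either $\alpha=2$ or $\alpha\geqslant5/2$. There are finitely many functions $f_j$ with $\int f_j^2/f_U<\infty$ such that, as $v\to0$,
$$\int\Big\{f_U(u-v)-\sum_{j\geqslant0}v^jf_j(u)\Big\}^2\frac{\mathrm du}{f_U(u)}=O(|v|^{2\alpha-1}).$$

Condition (B3) says that the errors are as smooth as (A2) permits. Section E verifies (B1) and (B3), with $\alpha=2k$, when $\phi_U(\xi)=(1+\sigma^2\xi^2)^{-k}$ for an integer $k\geqslant1$. For these errors with $\sigma<1/3$, a logistic link with $\boldsymbol\beta\in\mathcal B$ and a normal $X$, Assumptions A and B both hold when $M$ and $L$ are large enough.

**Theorem 4.3.** *Fix a population that follows the model of Section 2 and satisfies (A1), (A4), (B1) and (B2), and let $\mathbb P$ refer to it. For each $n$, let $\mathcal D_n$ be any interval that is based on $n$ individuals with $J$ recalls each and is valid over $\mathcal Q_m$.*

*(i) If $J\leqslant3$, there is $c_1>0$ such that $\mathbb P(|\mathcal D_n|\geqslant c_1)\geqslant1-2\delta$ for all $n$.*

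*(ii) If (B3) also holds, then for every fixed $J$ and every $\gamma>0$ there is $c_2>0$ such that*
$$\liminf_{n\to\infty}\mathbb P\big\{|\mathcal D_n|\geqslant c_2\,n^{-(m+1)/(2m+4\alpha+4)}\big\}\geqslant1-2\delta-\gamma.$$

The bound holds at each fixed population. It therefore applies even to an interval designed with knowledge of the true $\boldsymbol\beta$, $f_U$ and $f_X$. For Laplace errors the optimal length is of order $n^{-1/12}$ when $m=0$. When $m=2$ it is of order $n^{-3/16}$, whereas the estimator of CCD, which relies on the model, converges at the rate $n^{-1/3}$.

Under Assumptions A and B, there is thus a clear difference between surveys with two or three recalls and those with four, such as the Eating at America's Table Study analysed by CCD. The fourth recall makes shrinking valid intervals possible. A fixed number of further recalls can improve only the constant.

**Remark 4.4.** It matters that CCD use a single latent variable. Suppose instead that frequency and amount have separate random effects, as in Tooze et al. (2006). Let $X$ be the effect for amount, and suppose that $(T,X)$ has a density bounded away from zero near a point $(t,x_0)$. Given $X$, the distribution of $J$ recalls is a polynomial of degree $J$ in $T$. Add to the density of $(T,X)$ a small multiple of $\zeta_1^{(J+1)}(u)\zeta_2(x)$, where $\zeta_1$ and $\zeta_2$ are smooth bumps near $t$ and $x_0$, with $\zeta_1^{(J)}(t)\int\zeta_2\neq0$. This changes $F_T(t)$ and leaves the distribution of the data unchanged. At such a population, no interval valid over $\mathcal Q_0$ shrinks to a point for any fixed $J$.

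## Supplementary Material

Throughout, $C$ denotes a finite positive constant that may change from line to line and does not depend on $n$, $h$ or $\theta$.

### A Proof of Lemma 3.1

Write $D_\theta=|1-zu|^2=(1-u)^2+2u(1-\cos\theta)$. Then
$$\Re k_\theta(u)=\frac12+\frac{1-u^2}{2D_\theta},\qquad \Im k_\theta(u)=\frac{u\sin\theta}{D_\theta}.$$
For $u\neq1$, the Poisson kernel satisfies $\pi^{-1}\int_0^\pi|1-u^2|D_\theta^{-1}\mathrm d\theta=1$. Hence $\pi^{-1}\int_0^\pi\Re k_\theta(u)\,\mathrm d\theta=\mathbb I(u\leqslant1)$.

*The case $m=0$.* For $\theta\leqslant h$ we have $0\leqslant D_h-D_\theta\leqslant2u(1-\cos h)$. Therefore, for $u\neq1$,
$$\begin{aligned}\Big|\mathbb I(u\leqslant1)-\frac1\pi\int_0^\pi\Re k_{\max(\theta,h)}(u)\,\mathrm d\theta\Big|&=\frac1\pi\int_0^h\frac{|1-u^2|}{2D_\theta}\,\frac{D_h-D_\theta}{D_h}\,\mathrm d\theta\\&\leqslant\frac{u(1-\cos h)}{D_h}=\tan(h/2)\,\Im k_h(u).\end{aligned}$$
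At $u=1$ the first and last expressions both equal $1/2$. Putting $u=T$ and taking expectations proves the claim.

*The case $m\geqslant1$.* Let $I(\theta)=\pi^{-1}\int_\theta^\pi\Re\mu$. Since $T$ has no atom at 1, Fubini's theorem shows that $I$ is continuous on $[0,\pi]$ with $I(0)=F_T(1)$.

Let $q(\lambda)=(1-e^\lambda)^{-1}$. For $0<\theta\leqslant1$,
$$\mu^{(m+1)}(\theta)=i^{m+1}\mathrm E\{q^{(m+1)}(\log T+i\theta)\,\mathbb I(T>0)\}.$$
Each derivative of $q$ is bounded on $|\Re\lambda|\geqslant1$. On $(-1,1)$, the density of $\log T$ and its first $m$ derivatives are bounded by $L$, and $|q'(v+i\theta)|\leqslant C/(v^2+\theta^2)$. Integrating by parts $m$ times on that interval gives
$$|\mu^{(m+1)}(\theta)|\leqslant C(1+L)/\theta,$$
where $C$ depends only on $m$.

Now use the integral formula for the difference of order $m+2$ of $I$. It applies at base points $\theta_0>0$, and we let $\theta_0\to0$. This gives
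$$\Big|\sum_{j=0}^{m+2}(-1)^j\binom{m+2}{j}I(jh)\Big|\leqslant\int_{[0,h]^{m+2}}\frac{C(1+L)\,\mathrm d\theta_1\cdots\mathrm d\theta_{m+2}}{\theta_1+\cdots+\theta_{m+2}}=C_m(1+L)h^{m+1}. \tag{A.1}$$
The sum on the left equals $F_T(1)-\Re\int\mu\,\mathrm d\omega^\pm$. $\square$

### B Proof of Theorem 4.1

Condition on the test functions, and let $\Psi$ be either $\Psi^+$ or $\Psi^-$. By (2.1) and exchangeability, $\mathrm E|\Psi|^3\leqslant K^3M$. Chebyshev's inequality gives
$$\mathbb P\big[|\bar\Psi-\mathrm E\Psi|>2\{\mathrm E(\Psi^2)/(n\delta)\}^{1/2}\big]\leqslant\delta/4.$$

The inequality of von Bahr and Esseen (1965) states that $\mathrm E|\sum Z_i|^p\leqslant2\sum\mathrm E|Z_i|^p$ for independent centred $Z_i$ and $1\leqslant p\leqslant2$. Apply it with $p=3/2$ and $Z_i=\Psi_i^2-\mathrm E(\Psi^2)$, for which $\mathrm E|Z_i|^{3/2}\leqslant2K^3M$. By Markov's inequality,
$$\mathbb P\Big\{\Big|\frac1n\sum_{i=1}^n\Psi_i^2-\mathrm E(\Psi^2)\Big|>K^2(16M/\delta)^{2/3}n^{-1/3}\Big\}\leqslant\delta/4.$$
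Thus, with probability at least $1-\delta$, we have $|\bar\Psi^\pm-\mathrm E\Psi^\pm|\leqslant\Delta^\pm$ for both signs. The theorem follows from (3.4). $\square$

### C Proof of Theorem 4.2

Put $\epsilon=h^{1+m/2}$, and note that $n^{-1/2}=h^{m+2\alpha+2}$.

**Step 1: the pilot estimators.** We show that, with probability tending to 1,
$$\sup_{0<|\xi|\leqslant\Omega}\frac{|\phi_U(\xi)/\widehat\phi_U(\xi)-1|}{\min(1,|\xi|)}+|\widehat c-c|+\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|\leqslant\epsilon. \tag{C.1}$$

The proportion of pilot individuals with $W_1,W_2>0$ has a positive limit. Given which individuals these are, their values of $\log(W_1/W_2)$ are independent copies of $U_1-U_2$. By symmetry and (A4), $e^{U_1-U_2}$ has mean $c^2$ and finite variance. Hence $\widehat c-c=O_{\mathbb P}(n^{-1/2})$.

Let $Z(\xi)=\mathrm{av}_+\cos\{\xi\log(W_1/W_2)\}-\phi_U^2(\xi)$. Its Lipschitz constant is $O_{\mathbb P}(1)$. Hoeffding's inequality on a grid of mesh $1/n$ therefore gives
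$$\sup_{|\xi|\leqslant\Omega}|Z(\xi)|=O_{\mathbb P}\{(\log n/n)^{1/2}\}.$$
Since $Z(0)=Z'(0)=0$ and $\mathrm E(U^4)<\infty$, we also have
$$\sup_{0<|\xi|\leqslant1}|Z(\xi)/\xi|\leqslant\int_0^1|Z''|=O_{\mathbb P}(n^{-1/2}).$$
On $[-\Omega,\Omega]$, $\phi_U^2\geqslant h^{2\alpha+1/2}/C$. So the truncation at $1/n$ is inactive with probability tending to 1, and the first term of (C.1) is $O_{\mathbb P}\{h^{m+3/2}(\log n)^{1/2}\}=o_{\mathbb P}(\epsilon)$.

For $j=1,2$, the mean of $\widehat\psi_j(\xi)$ is $\psi_j(\xi)=\phi_U(\xi)\mathrm E\{H_{\boldsymbol\beta}^j(X)e^{i\xi X}\}$. By Fourier inversion, the population version of $\widehat\Lambda$, with the integral taken over $\mathbb R$, is
$$\Lambda(\mathbf b)=\mathrm E\big[\ell(X)H_{\boldsymbol\beta}(X)\{H_{\mathbf b}(X)-H_{\boldsymbol\beta}(X)\}\big].$$
We have $\mathrm E|\widehat\psi_j-\psi_j|\leqslant n^{-1/2}$ and
$$|\widehat\psi_j/\widehat\phi_U-\psi_j/\phi_U|\leqslant|\widehat\psi_j-\psi_j|/\widehat\phi_U+|\phi_U/\widehat\phi_U-1|.$$
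Moreover, $\phi_\ell$ and $\phi_{\ell H_{\mathbf b}}$ decay faster than any power, uniformly in $\mathbf b\in\mathcal B$. It follows that $\sup_{\mathcal B}\|\widehat\Lambda-\Lambda\|=o_{\mathbb P}(\epsilon)$. As $\Lambda(\boldsymbol\beta)=0$, this gives $\Lambda(\widehat{\boldsymbol\beta})=o_{\mathbb P}(\epsilon)$.

The integrand in $(\mathbf b-\boldsymbol\beta)^T\Lambda(\mathbf b)$ is nonnegative. Restrict it to a bounded interval that $X$ visits with positive probability; there the relevant values of $H'$ are bounded below. Since $X$ has a density, we obtain $(\mathbf b-\boldsymbol\beta)^T\Lambda(\mathbf b)\geqslant\|\mathbf b-\boldsymbol\beta\|^2/C$ on $\mathcal B$. Hence $\widehat{\boldsymbol\beta}-\boldsymbol\beta=o_{\mathbb P}(\epsilon)$, which proves (C.1).

From now on we take $n$ large and condition on a pilot sample satisfying (C.1). All constants are uniform over such samples.

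**Step 2: the size of the test functions.** Choose a fixed compact interval $\mathcal I$ such that $\widehat\tau\leqslant1/2$ to its left, while $\widehat\tau\geqslant2$ and $H_{\widehat{\boldsymbol\beta}}\geqslant1/2$ to its right. Let $\widehat\tau(\widehat x)=1$. On $\mathcal I$, $\widehat\tau'$ is bounded away from zero, so (3.1) gives
$$|1-z\widehat\tau(x)|\geqslant(|x-\widehat x|+\theta)/C. \tag{C.2}$$
Consequently $|\widehat a_\theta^{(j)}(x)|\leqslant C(|x-\widehat x|+\theta)^{-j-1}$ on $\mathcal I$, for each fixed $j\geqslant0$.

To the left of $\mathcal I$, $\widehat a_\theta$ and its derivatives are $O(e^x)$. To the right,
$$\widehat a_\theta(x)=-1\big/\{H_{\widehat{\boldsymbol\beta}}(x)-\bar ze^{-x}/\widehat c\},$$
and the denominator has modulus at least $1/4$. There $\widehat a_\theta+1$ and its derivatives decay faster than any power.

Let $\chi$ be a fixed smooth function equal to 0 on $(-\infty,0]$ and to $-1$ on $[1,\infty)$. The preceding bounds show that $\|(\widehat a_\theta-\chi)^{(j)}\|_2^2\leqslant C\theta^{-2j-1}$. Put $\widetilde A_\theta(\xi)=|A_\theta(\xi)|\min(1,|\xi|)$, and note that $A_\theta=\phi_{\widehat a_\theta-\chi}+i\xi^{-1}\phi_{\chi'}$. Plancherel's theorem for integer $s$, followed by Hölder's inequality, gives for each fixed real $s\geqslant0$
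$$\int\widetilde A_\theta^2(\xi)(1+|\xi|)^{2s}\,\mathrm d\xi\leqslant C\theta^{-2s-1}. \tag{C.3}$$

By (A2) and (C.1), $|1/\widehat\phi_U-1|\leqslant C\min(1,|\xi|)(1+|\xi|)^\alpha$ on $[-\Omega,\Omega]$. Hence (C.3) with $s=\alpha$ yields $\|d_\theta-\chi\|_2^2\leqslant C\theta^{-2\alpha-1}$. As $f_U$ is bounded,
$$\mathrm E\{|g_\theta(W_1)|^2\mid X\}\leqslant C\theta^{-2\alpha-1}. \tag{C.4}$$
Next, split the integral defining $d_\theta$ at $|\xi|=1/\theta$. Apply the Cauchy–Schwarz inequality and (C.3), with $s=\alpha$ on the inner part and $s=\alpha+1$ on the outer part. This gives
$$\sup_w|g_\theta(w)|\leqslant C\theta^{-\alpha-1}. \tag{C.5}$$

**Step 3: the residual.** Let $\eta(x)=\mathrm E\{d_\theta(x+U)\}-\widehat a_\theta(x)$. Its Fourier transform is $A_\theta(\phi_U/\widehat\phi_U-1)$ on $[-\Omega,\Omega]$, and $A_\theta(\phi_U-1)$ elsewhere. Take $s=2\alpha(m+2)$, so that $(\Omega h)^{-s}=\epsilon$. By (C.1) and (C.3), for $\theta\geqslant h$,
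$$\|\eta\|_2^2\leqslant C\epsilon^2\theta^{-1}+C\Omega^{-2s}\theta^{-2s-1}\leqslant C\epsilon^2/\theta.$$

By (3.6) and (3.7), an individual with $X=x$ has residual
$$r=\{1-z\tau(x)\}H_{\boldsymbol\beta}(x)\{\widehat a_\theta(x)-a_\theta(x)+\eta(x)\}.$$
By (A3), the term involving $\eta$ has mean square at most $C\|\eta\|_2^2$. For the other term,
$$(1-z\tau)(\widehat a_\theta-a_\theta)=\frac{ze^x\{\widehat c-c-zc\,\widehat c\,e^x(H_{\boldsymbol\beta}-H_{\widehat{\boldsymbol\beta}})\}}{1-z\widehat\tau}.$$
Conditions (A1) and (C.1) give $\sup_x|H_{\boldsymbol\beta}-H_{\widehat{\boldsymbol\beta}}|\leqslant C\epsilon$. The modulus of the last display is thus at most $C\epsilon(1+e^x)$ outside $\mathcal I$. On $\mathcal I$ it is at most $C\epsilon/(|x-\widehat x|+\theta)$, by (C.2). Since $f_X$ is bounded and $\mathrm E(e^{2X})<\infty$, we conclude that
$$\mathrm E(R_\theta)=\mathrm E|r|^2\leqslant C\epsilon^2/\theta. \tag{C.6}$$

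**Step 4: the length.** We have $|\omega^\pm|(\mathrm d\theta)\leqslant C\{\mathrm d\theta+h\,\delta_h(\mathrm d\theta)\}$. By (C.6), the terms involving $R_\theta$ and $b_h$ contribute at most $C\epsilon^2/h+2b_h=O(h^{m+1})$ to $\mathrm E(\Psi^+-\Psi^-)$.

The terms involving $\Gamma_\theta$ cancel when $m\geqslant1$. When $m=0$, (3.3) bounds their contribution by
$$2\tan(h/2)\{\Im\mu(h)+C\epsilon^2/h^2\}.$$
This is $O(h)$, because $\epsilon=h$, and because $\Im\mu(h)=O(1)$ by (3.1) and the boundedness of the density of $T$ on $[1/2,2]$. In both cases, $\mathrm E(\Psi^+-\Psi^-)=O(h^{m+1})$.

By conditional independence, (C.4) and (2.1),
$$\mathrm E|\Gamma_\theta|^2+\mathrm E(R_\theta^2)\leqslant C\theta^{-4\alpha-2}.$$
Minkowski's inequality then gives $\{\mathrm E(\Psi^\pm)^2\}^{1/2}\leqslant Ch^{-2\alpha-1}$. Similarly, (C.5) gives $K\leqslant Ch^{-2\alpha-2}$. Therefore
$$|\mathcal C_n|=O_{\mathbb P}\big(h^{m+1}+n^{-1/2}h^{-2\alpha-1}+n^{-2/3}h^{-2\alpha-2}\big).$$
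The second term equals $h^{m+1}$. The third equals $h^{(4m+2\alpha+2)/3}$, which is smaller. $\square$

### D Proof of Theorem 4.3

We replace a small fraction of the individuals by others whose distributions lie just outside the model. Vandermeulen and Scott (2019) match moments along a line of distributions, and that idea gives part (i). For part (ii) we work along polynomial curves that interpolate the model. When $\alpha=2$ we also add a rare type of individual far from the curve.

**Step 1: the alternative population.** Let $p_u$ be the density of one recall for a model individual with usual intake $u$, relative to the unit mass at 0 plus Lebesgue measure. Write $p=p_1$. By (A1) and (B1), for $u$ near 1,
$$|p_u-p|\leqslant C|u-1|\,p\qquad\text{pointwise}. \tag{D.1}$$

For an integer $N\geqslant1$, define the signed measure
$$\nu_N=\sum_{j=0}^{2N+2}(-1)^j\binom{2N+2}{j}\delta_{j-N-1}.$$
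It annihilates polynomials of degree at most $2N+1$, and
$$\nu_N(s<0)=(-1)^N\binom{2N+1}{N}\neq0.$$
Its negative atoms are the $N+1$ points $-N,-N+2,\ldots,N$, which we call the nodes.

For small $h$ and $y\in(0,1)$, let $\Pi(s)=\sum_{j=0}^Ns^j\pi_j$ be the polynomial in $s$ that equals $p_{1+h(s+y)}$ at the nodes. Its coefficients $\pi_j$ are functions on $[0,\infty)$ that depend on $h$ and $y$. All bounds below are uniform in $y$.

Interpolation reproduces constants, so (D.1) gives
$$|\pi_0-p|+\sum_{j=1}^N|\pi_j|\leqslant Chp. \tag{D.2}$$
It also reproduces affine functions. Hence $\pi_0$ has mass 1 and first moment $1+hy$, while $\pi_1$ has mass 0 and first moment $h$. For $j\geqslant2$, $\pi_j$ has mass and first moment 0. Thus, for small $h$ and $|s|\leqslant N+1$, $\Pi(s)$ is a probability density with mean $1+h(s+y)$.

Let $Q$ be the true population, and let $\zeta$ be a smooth probability density with compact support in $(0,1)$. With $\nu=\nu_N$ and $\kappa>0$, put
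$$\widetilde Q=Q+\kappa h^{m+1}\int_0^1\!\!\int\delta_{\Pi(s)}\,\nu(\mathrm ds)\,\zeta(y)\,\mathrm dy. \tag{D.3}$$
For all sufficiently small $\kappa$ and $h$, this has the following properties.

(a) *$\widetilde Q$ is a population.* Its total mass is 1. Mass is removed only from model individuals, with a density in $u$ that is at most $C\kappa$ and is supported within $Ch$ of 1. By (B2), that much mass is available.

(b) *The target changes by $\kappa h^{m+1}\nu(s<0)$.* Indeed, $s$ is an integer, so $s+y\leqslant0$ if and only if $s<0$.

(c) *$\widetilde Q\in\mathcal Q_m$.* Since $\int\Pi^{\otimes2}\,\mathrm d\nu=0$, the distribution of two recalls is unchanged, and so is the expectation in (2.1). The density of $T$ changes by $\kappa h^m\int\zeta\{(u-1)/h-s\}\,\nu(\mathrm ds)$. This function and its first $m$ derivatives are bounded by $C\kappa$, which suffices by (B2).

If the distributions of the whole sample under $Q$ and $\widetilde Q$ are within $\gamma$ in total variation, a valid interval contains both values of the target with $\mathbb P$-probability at least $1-2\delta-\gamma$. Hence
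$$\mathbb P\big\{|\mathcal D_n|\geqslant\kappa h^{m+1}|\nu(s<0)|\big\}\geqslant1-2\delta-\gamma. \tag{D.4}$$

**Step 2: proof of (i).** Take $N=1$ and fix small $h$ and $\kappa$. For $J\leqslant3$, $\Pi(s)^{\otimes J}$ has degree at most 3 in $s$, so it is annihilated by $\nu_1$. The data have the same distribution under both populations, and (D.4) holds with $\gamma=0$.

**Step 3: reduction of (ii) to a norm bound.** Put $\rho=\alpha-1/2$ and $h=n^{-1/(2m+4\alpha+4)}$, and let $N=\lceil\rho\rceil$. Write $\|f\|^2=\int f^2/p$ for a function of one recall. For a function of $J$ recalls, use $p^{\otimes J}$ in place of $p$. The norm of a tensor product is then the product of the norms.

In Steps 4 and 5 we prove that
$$\Big\|\int\Pi^{\otimes J}\,\mathrm d\nu\Big\|\leqslant Ch^{2\rho+2}. \tag{D.5}$$
When $\alpha=2$ this needs a modification of $\Pi$ and $\nu$, which preserves (a) to (c) and keeps $|\nu(s<0)|$ bounded away from zero.

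This suffices for (ii). By (D.1) and (B2), the density of $J$ recalls under $Q$ is at least $p^{\otimes J}/C$. So (D.3) and (D.5) bound the chi-squared divergence for one individual by
$$C\kappa^2h^{2m+2+4\rho+4}=C\kappa^2/n.$$
For the whole sample it is at most $\exp(C\kappa^2)-1$, where $C$ does not depend on $\kappa$. For small $\kappa$ the total variation distance is therefore at most $\gamma$, and (D.4) applies.

To prove (D.5) we need the sizes of the $\pi_j$. By (B3) and the smoothness of $H$ and $\tau^{-1}$, $p_{1+v}$ equals a polynomial in $v$ of degree at most $\rho$, with coefficients of finite norm, plus a remainder of norm $O(|v|^\rho)$. Put $v=h(s+y)$. Since $N\geqslant\rho$, interpolation reproduces the polynomial part, whose coefficient of $s^j$ has norm $O(h^j)$. The interpolant of the remainder has coefficients of norm $O(h^\rho)$. Thus
$$\|\pi_j\|\leqslant Ch^{\min(j,\rho)},\qquad 0\leqslant j\leqslant N. \tag{D.6}$$

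**Step 4: proof of (D.5) when $\alpha\geqslant5/2$.** Expand $\Pi^{\otimes J}$. The term $\pi_{j_1}\otimes\cdots\otimes\pi_{j_J}$ survives integration against $\nu_N$ only if $\sum_lj_l\geqslant2N+2$. By (D.6), it is enough to show that in this case
$$\sum_l\min(j_l,\rho)\geqslant2\rho+2.$$
Let $k$ of the indices be at least $\rho$. If $k\geqslant3$, the sum is at least $3\rho\geqslant2\rho+2$, because $\rho\geqslant2$. If $k\leqslant2$, it is at least
$$k\rho+(2N+2-kN)\geqslant2\rho+2,$$
because $N\geqslant\rho$.

**Step 5: proof of (D.5) when $\alpha=2$.** Now $\rho=3/2$ and $N=2$, and the required bound is $Ch^5$. The terms containing three copies of $\pi_2$ are only $O(h^{9/2})$, so we must cancel them. We enlarge the curve to the plane
$$\Pi(s,v)=\pi_0+s\pi_1+v\pi_2.$$
The model individuals are at $(-2,4)$, $(0,0)$ and $(2,4)$.

Let $V=c_0/h$, with $c_0>0$ a small constant. By (D.2), for small $h$, $\Pi(s,v)$ is a probability density whenever $|s|\leqslant4$ and $|v|\leqslant V$. Its mean is still $1+h(s+y)$.

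Let $\nu'$ be the image of $\nu_2$ under $s\mapsto(s,s^2)$, and let $\nu''$ be the image of $\nu_1$ under $s\mapsto(2s,4)$. Let
$$\nu'''=-\frac{\delta_{(0,-V)}}{V(V+2)(V+4)}+\frac{\delta_{(0,0)}}{8V}-\frac{\delta_{(0,2)}}{4(V+2)}+\frac{\delta_{(0,4)}}{8(V+4)},$$
which is the third divided difference at $v=-V,0,2,4$ on the line $s=0$. In (D.3) we now use $\Pi(s,v)$ and
$$\nu=\nu'+\frac{15}{V+4}\,\nu''-720\,\nu'''.$$

The atoms at $(0,4)$ cancel, so $\nu$ is negative only at the three model points. Its total variation is bounded, it annihilates polynomials of total degree at most 2, and
$$\nu(s<0)=10-45/(V+4)\to10.$$
Properties (a) to (c) therefore hold as before.

In the expansion of $\Pi^{\otimes J}$, the coefficient of $s^av^b$ has norm $O(h^{a+3b/2})$, by (D.6). We consider the three parts of $\nu$ in turn.

* The measure $\nu'$ contributes only if $a+2b\geqslant6$. Then $a+3b/2\geqslant5$, except when $(a,b)=(0,3)$, where the integral is $6!=720$.
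* The measure $\nu''$ contributes only if $a\geqslant4$. As its multiplier is $O(h)$, its contribution is $O(h^5)$.
* The measure $\nu'''$ contributes only if $a=0$ and $b\geqslant3$. For $b=3$ its integral is 1, so it cancels the exceptional term above. For $b\geqslant4$ its integral is $O(V^{b-3})$, so its contribution is $O(h^{3+b/2})=O(h^5)$.

This proves (D.5), and with it the theorem. $\square$

### E Laplace errors and their convolution powers

If $\phi_U(\xi)=(1+\sigma^2\xi^2)^{-k}$, then $f_U(u)$ is $e^{-|u|/\sigma}$ times a polynomial in $|u|$ of degree $k-1$ with positive coefficients. Hence (B1) holds, and each derivative of $f_U$ is bounded by a multiple of $f_U$ on $\mathbb R\setminus\{0\}$. Since $\xi^{2k-2}\phi_U(\xi)$ is integrable, $f_U^{(2k-2)}$ is continuous on $\mathbb R$, and is therefore Lipschitz.

Expand $f_U(u-v)$ in powers of $v$ up to degree $2k-1$. The remainder is $O\{|v|^{2k}f_U(u)\}$ when $|u|>|v|$, and $O(|v|^{2k-1})$ when $0<|u|\leqslant|v|$. The integral in (B3) is thus $O(|v|^{4k-1})$, as required for $\alpha=2k$.
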